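# When Sampled Logarithmic Control on Matrix Lie Groups Is Globally Stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the logarithmic tracking controller of Prabhu, Saxena and Sastry, run with gain $k$ and a zero-order hold of period $h$, converges from every initial error. On nonabelian compact connected groups and on $SE(d)$, it is globally exponentially stable for all bounded reference velocities of angular speed at most $\Omega$ if and only if $h<(2/\Omega)\arctan(\Omega/k)$. On any amenable connected matrix group, with a suitable logarithm and a constant unaliased reference velocity, exponential stability of the linearization implies global convergence at the linearized rate. On every other connected matrix group, for all $k$ and $h$, there are arbitrarily slow references and initial errors for which the logarithmic error grows like $(1+kh)^n$. On $GL(m,\mathbb C)$, $m\ge2$, this happens on an open set of initial errors for almost every constant reference velocity.

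## I. Introduction

A robot that follows a Cartesian trajectory measures its pose, computes a velocity, and holds that velocity until the next measurement. Prabhu, Saxena and Sastry [1] study a natural choice of velocity on any matrix Lie group: $k$ times the logarithm of the configuration error, plus a feedforward term. In continuous time the feedforward term cancels the motion of the reference, and the logarithmic error decays as $e^{-kt}$.

Under a hold, the two terms share one matrix exponential and the cancellation is lost. Theorem 2 of [1] asserts that global tracking survives for small steps on $SO(d)$, $SE(d)$ and $GL(m,\mathbb C)$, but its proof discards the terms of second order in the step. We ask what those terms do when the error is large. On which groups is one sampling period good for all initial errors, and how long can that period be?

In this paper we answer both questions for the exact sampled system. On compact groups and on $SE(d)$, large errors impose no restriction beyond the one imposed by small errors, which gives the largest sampling period in closed form. With a suitable logarithm and no aliasing, the same principle holds on every connected matrix group whose Lie algebra contains no copy of $\mathfrak{sl}(2,\mathbb R)$. These are the amenable groups. On all other groups, certain large errors grow at the rate $1+kh$ where the truncated analysis predicts $1-kh$. In particular, the assertion of [1] is false for $GL(m,\mathbb C)$, $m\ge2$, if the step must be chosen independently of the initial error.

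Section II discusses earlier work and Section III sets up the Lie theory. In Section IV we formulate the problem, find the local stability condition, and then prove the global results. Section V applies them to the groups simulated in [1].

## II. Related Work

Logarithmic feedback on $SO(3)$ and $SE(3)$ was studied by Bullo and Murray [2], and Lynch and Park [3] present a tracking law of the form considered here. General results on sampling a continuous-time controller give semiglobal practical stability [4], or sufficient bounds on the period under Lyapunov hypotheses [5]. Wu, Yi and Manchester [6] obtain sampled-data tracking on Lie groups using an input that varies between samples.

The closest work is that of McCarthy and Nielsen, who study exact sampled models on Lie groups [7]. For a class of difference equations on solvable Lie algebras, they show that a sufficiently small spectral radius of the linearization implies global stability [8]. McCarthy's thesis [9] asks which groups allow global stability to be read from the linear part, and treats exponential groups, which are solvable. The induction over ideals in our Theorem 3 follows the idea of [8] and of the triangular Markus–Yamabe theorem [10]. It cannot handle a semisimple factor, so it does not reach $SO(3)$ or $SE(3)$. Our Theorems 1 and 4 treat compact and noncompact semisimple factors, respectively.

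In numerical analysis, Ghirardelli, Owren and Celledoni [11] give step sizes for which the geodesic Euler method is non-expansive on spaces of constant curvature, for bounded cocoercive vector fields. The interpolating curve in our Theorem 1 is a standard device for bounding Trotter errors [12]. The new step there is a tangent line inequality that produces the optimal constant. The eigenvalue estimates in Section IV-E are in the spirit of those for products of proximal matrices [13].

## III. Mathematical Background

Throughout, $G$ is a nontrivial closed connected subgroup of $GL(m,\mathbb C)$ with real Lie algebra $\mathfrak g$, and $\|\cdot\|$ is the Frobenius norm. Standard facts can be found in [14], [15], [16].

### A. The Exponential Map

Let
$$\phi(z)=\frac{1-e^{-z}}{z}=\int_0^1e^{-sz}\,ds .$$
Its zeros are the nonzero multiples of $2\pi i$. Along a smooth curve $Z(s)$,
$$\frac{d}{ds}e^{Z}=e^Z\,\phi(\operatorname{ad}Z)Z',\qquad \frac{d}{ds}e^{-Z}=-\big(\phi(\operatorname{ad}Z)Z'\big)e^{-Z}. \tag{1}$$

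Suppose a connected Lie group $Q$ has a bi-invariant Riemannian metric, with norm $|\cdot|$ and distance $\operatorname{dist}$. Then every $\operatorname{ad}Z$ is skew-symmetric. Every $q\in Q$ has a *shortest logarithm*, that is, an $\eta$ with $e^\eta=q$ and $|\eta|=\operatorname{dist}(1,q)$.

### B. Amenable Matrix Lie Groups

We call $G$ *amenable* if its Levi factor is compact, which agrees with the usual notion [17]. Equivalently, $\mathfrak g$ has no subalgebra isomorphic to $\mathfrak{sl}(2,\mathbb R)$. Compact groups, solvable groups and $SE(d)$ are amenable.

Let $G$ be amenable, and take a composition series of the $\mathfrak g$-module $\mathbb C^m$. On each irreducible quotient the radical acts by scalars, by Lie's theorem, and the Levi factor preserves a Hermitian form. In a suitable basis, therefore, every $X\in\mathfrak g$ is block upper triangular with diagonal blocks $c_iI+S_i$, where $c_i$ is real and $S_i$ is skew-Hermitian. Write $\bar X$ for the block diagonal part.

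Let $\mathcal N_j$ be the space of block matrices that vanish below the $j$th block superdiagonal, so that $\mathcal N_i\mathcal N_j\subset\mathcal N_{i+j}$. Put $\mathfrak n_j=\mathfrak g\cap\mathcal N_j$. Then $N=\exp\mathfrak n_1$ is a closed normal subgroup, and we let $p:G\to Q=G/N$ be the projection. We identify the class of $X$ in the Lie algebra of $Q$ with $\bar X$. The norm $\|\bar X\|$ defines a bi-invariant metric on $Q$, and $\|\bar X\|^2$ is the sum of the squared moduli of the eigenvalues of $X$.

Let $X\in\mathcal N_0$ and $Z\in\mathcal N_j$ with $j\ge1$, and let $\psi$ be holomorphic near the spectrum of $X$. Expanding the resolvent in Cauchy's formula gives
$$\psi(X+Z)\equiv\psi(X)+D\psi(X)Z \pmod{\mathcal N_{j+1}},\qquad D\psi(X)Z\in\mathcal N_j. \tag{2}$$
This property passes to products and compositions.

### C. The Logarithmic Map

The principal logarithm $\operatorname{Log}g$, when it exists, is the unique logarithm of $g$ with spectrum in the strip $|\operatorname{Im}z|<\pi$. A global controller needs a value at every $g$.

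**Definition 1.** A map $\log:G\to\mathfrak g$ is *admissible* if $\log e^X=X$ for every $X\in\mathfrak g$ with spectrum in that strip.

On an amenable group, a *shortest branch* is a map defined as follows. Among the $X\in\mathfrak g$ such that $\bar X$ is a shortest logarithm of $p(g)$, take one with $e^X=g$ if there is one, and take any one otherwise.

For compact $G$, the group $N$ is trivial and this is the usual geodesic logarithm. On $SE(d)$ we have $Q=SO(d)$ and $e^{(\theta,v)}=(e^\theta,\phi(-\theta)v)$. A shortest $\theta$ has spectrum in $i[-\pi,\pi]$, so $\phi(-\theta)$ is invertible and we recover the logarithm used in [1]. In both cases $e^{\log g}=g$ for every $g$.

**Lemma 1.** *A shortest branch is admissible. It satisfies $e^{\log g}=g$ outside a set of Haar measure zero, and $\log g=\operatorname{Log}g$ whenever $\operatorname{dist}(1,p(g))<\pi$.*

*Proof.* Let $X\in\mathfrak g$ have spectrum in the strip. If $p(e^Y)=p(e^X)$, the eigenvalues of $Y$ are those of $X$ shifted by multiples of $2\pi i$. Hence $\|\bar Y\|\ge\|\bar X\|$, with equality only if there is no shift. So $\log e^X$ is a true logarithm with spectrum in the strip, and equals $X$.

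Next, suppose that $p(e^X)=p(g)$ and that no two eigenvalues of $X$ differ by a nonzero multiple of $2\pi i$. Then $e^{-X}g=e^Y$ with $Y\in\mathfrak n_j$, initially for $j=1$. Put $Z=\phi(\operatorname{ad}X)^{-1}Y\in\mathfrak n_j$. By (1) and (2),
$$e^{-(X+Z)}g\in N\cap(I+\mathcal N_{j+1})=\exp\mathfrak n_{j+1}.$$
Repeating this step gives a true logarithm of $g$ with the same $\bar X$.

The eigenvalue condition holds when $\|\bar X\|<\pi$, and the spectrum then lies in the strip. It fails only for $\bar X$ in a countable union of proper algebraic sets. The image of this union in $Q$, and the preimage of that image in $G$, are null. ∎

## IV. Sampled Control on Matrix Lie Groups

### A. Problem Formulation

Fix $k,h>0$. As in [1], the state and the reference evolve by
$$g_{ST}(n+1)=g_{ST}(n)e^{hu_n},\qquad g_{SD}(n+1)=g_{SD}(n)e^{hV_n}.$$
The configuration error is $g_n=g_{ST}(n)^{-1}g_{SD}(n)$. With $\xi_n=\log g_n$, the controller is
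$$u_n=k\xi_n+g_nV_ng_n^{-1}.$$
Put $a=kh$ and $W_n=hV_n$. Then
$$g_{n+1}=g_n\exp\!\big(-a\,g_n^{-1}\xi_ng_n-W_n\big)\,e^{W_n}. \tag{3}$$
When $e^{\xi_n}=g_n$, this reads $g_{n+1}=F_{W_n}(\xi_n)$, where
$$F_W(X)=e^Xe^{-(aX+W)}e^W. \tag{4}$$

We call an increment $W$ *unaliased* if all eigenvalues of $\operatorname{ad}W$ satisfy $|\operatorname{Im}z|\le2\pi$. This holds whenever $W$ is the principal logarithm of $e^W$.

### B. Local Exponential Convergence

By (1), the linearization of (4) at $X=0$ is $I-a\phi(\operatorname{ad}W)$, acting on $\mathfrak g$. Its spectral radius is
$$\rho(W)=\max_{z\in\operatorname{spec}(\operatorname{ad}W)}|1-a\phi(z)|.$$
Since $0$ is an eigenvalue of $\operatorname{ad}W$, the condition $\rho(W)<1$ forces $a<2$.

**Lemma 2.** *For $0<w\le2\pi$, we have $|1-a\phi(iw)|<1$ if and only if $w<\pi$ and $a<w\cot(w/2)$.*

*Proof.* We have $\phi(iw)=e^{-iw/2}\sigma$ with $\sigma=\sin(w/2)/(w/2)\ge0$. Thus
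$$|1-a\phi(iw)|^2=1-a\sigma\big(2\cos(w/2)-a\sigma\big),$$
and the claim follows. ∎

### C. Proof of Global Tracking on Compact Groups and $SE(d)$

We now show that the local contraction factor is also a global one. The argument rests on a property of the entire function that is given for $t\ge0$ by
$$f(t)=|1-a\phi(i\sqrt t)|^2 .$$

**Lemma 3.** *Let $0\le a\le2$. For every $t_0\in[0,\pi^2]$,*
$$f'(t_0)\ge0\quad\text{and}\quad f(t)\le f(t_0)+f'(t_0)(t-t_0)\ \text{ for all }t\ge0. \tag{5}$$

*Proof.* With $\lambda=\sqrt t$, direct expansion gives $f=(1-a)^2+a(2-a)S+a^2E$, where
$$S(t)=\int_0^1(1-\cos s\lambda)\,ds,\qquad E(t)=\frac{2-2\cos\lambda-\lambda\sin\lambda}{\lambda^2}.$$
Property (5) is preserved by nonnegative combinations and by the substitutions $t\mapsto s^2t$, $0\le s\le1$. The function $1-\cos\sqrt t$ is increasing and concave on $[0,\pi^2]$ and attains its global maximum at $\pi^2$. It therefore satisfies (5), and so does $S$.

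For $E$, the power series gives
$$E''(t)=\sum_{j\ge2}(-1)^{j+1}\frac{2j^2(j-1)}{(2j+2)!}\,t^{j-2}.$$
For $0\le t\le18$ the terms decrease in modulus from $j=3$ on. Hence
$$E''(t)\le-\frac1{90}+\frac t{1120}-\frac{t^2}{37800}+\frac{t^3}{2395008}.$$
This cubic is increasing, because its derivative has negative discriminant, and its value at $18$ is less than $-0.001$. So $E$ is concave on $[0,18]$. Since $E'(\pi^2)=(\pi^2-8)/(2\pi^4)>0$, we get $E'(t_0)>0$ and the tangent bound for $t\le18$. For $t\ge18$,
$$E(t)\le\frac{2+\sqrt{4+t}}{t}<0.38<\frac4{\pi^2}=E(\pi^2),$$
while the tangent at $t_0$ is at least $E(\pi^2)$ there. ∎

**Theorem 1.** *Let $Q$ be a connected Lie group with a bi-invariant Riemannian metric. Let $0\le a\le2$ and $0\le w\le\pi$. If $X,W$ in its Lie algebra satisfy $|[W,X]|\le w|X|$, then*
$$\operatorname{dist}\big(1,\;e^Xe^{-(aX+W)}e^W\big)\le|1-a\phi(iw)|\,|X|. \tag{6}$$

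*Proof.* Put $Z_s=W+saX$. The curve $\gamma(s)=e^{sX}e^{-Z_s}e^W$, $0\le s\le1$, joins the two points. By (1) and bi-invariance,
$$|\gamma'(s)|=\big|\big(I-a\phi(\operatorname{ad}Z_s)\big)X\big|.$$
Since $\operatorname{ad}Z_s$ is skew-symmetric, $K=-(\operatorname{ad}Z_s)^2$ is symmetric and positive semidefinite, and $|\gamma'(s)|^2=\langle X,f(K)X\rangle$. The spectrum of $K$ may be large. However,
$$\langle X,KX\rangle=|[Z_s,X]|^2=|[W,X]|^2\le w^2|X|^2.$$
Applying (5) with $t_0=w^2$ to each eigenvalue of $K$ gives
$$|\gamma'(s)|^2\le f(w^2)|X|^2+f'(w^2)\big(\langle X,KX\rangle-w^2|X|^2\big)\le f(w^2)|X|^2 .$$
Integrating the speed proves (6). ∎

Define the *angular speed* of $V$ to be the spectral radius of $\operatorname{ad}V$. On $SO(3)$ and $SE(3)$ this is the length of the angular velocity vector.

**Theorem 2.** *Let $G$ be a nonabelian compact connected subgroup of $U(m)$, or $SE(d)$ with $d\ge2$, and use a shortest branch. For $\Omega>0$, set*
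$$h_*=\frac2\Omega\arctan\frac\Omega k,\qquad \rho=|1-kh\,\phi(i\Omega h)|.$$
*If $h<h_*$, then $\rho<1$. In that case, for every initial error and every bounded sequence $V_n$ of angular speed at most $\Omega$,*
$$\|\xi_n\|\le\rho^n\|\xi_0\|\quad(G\text{ compact}),\qquad \|\xi_n\|\le C(1+n)\rho^n\|\xi_0\|\quad(G=SE(d)),$$
*where $C$ depends only on $d,k,h,\Omega$ and $\sup_n\|V_n\|$.*

*If $h\ge h_*$, there is a constant velocity of angular speed at most $\Omega$ for which the identity is not even locally exponentially stable.*

*Proof.* The inequality $h<h_*$ says that $w=\Omega h<\pi$ and $a<w\cot(w/2)$. It gives $a<2$ and, by Lemma 2, $0<\rho<1$. On a compact group $\|[W_n,\xi_n]\|\le w\|\xi_n\|$, so Theorem 1 gives $\|\xi_{n+1}\|\le\rho\|\xi_n\|$.

On $SE(d)$, write $\xi=(\theta,v)$ and $W=(B,b)$. The spectrum of $\operatorname{ad}W$ consists of the spectra of $B$ and of $\operatorname{ad}B$ on $\mathfrak{so}(d)$. The rotation error obeys (4) on $SO(d)$, so $\|\theta_n\|\le\rho^n\|\theta_0\|$. Denoting the next step by a superscript $+$, the translation part of (4) is
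$$\phi(-\theta^+)v^+=\phi(-\theta)v-e^\theta\phi(a\theta+B)(av+b)+e^\theta e^{-(a\theta+B)}\phi(-B)b .$$
At $\theta=0$ the right side equals $(I-a\phi(B))v$. This has norm at most $\rho\|v\|$, because $B$ is skew-symmetric and $f$ is nondecreasing on $[0,w^2]$. Shortest logarithms in $SO(d)$ form a compact set, on which $\phi(-\theta^+)^{-1}=I+O(\|\theta^+\|)$. Therefore
$$\|v_{n+1}\|\le(\rho+C_1\|\theta_n\|)\|v_n\|+C_1\|\theta_n\|.$$
Since $\sum_n\|\theta_n\|\le\pi\sqrt d/(1-\rho)$, iteration gives $\|v_n\|\le C_2\rho^n(\|v_0\|+n\|\theta_0\|)$.

Now let $h\ge h_*$. If $h\ge2/k$, take $V=0$. Otherwise, by continuity, there is $\omega\in(0,\Omega]$ with $h=(2/\omega)\arctan(\omega/k)$, and we take any $V$ of angular speed $\omega$. In both cases $\rho(hV)\ge1$. An estimate $\|\xi_n\|\le Cr^n\|\xi_0\|$ with $r<1$ near $\xi_0=0$ would, on differentiation at $0$, force $\rho(hV)\le r$. ∎

### D. Proof of Global Tracking on Amenable Groups

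On a general amenable group, Theorem 1 controls the quotient $Q$. The remaining coordinates form a cascade of affine systems.

**Theorem 3.** *Let $G$ be amenable and use a shortest branch. Let $\mathcal W\subset\mathfrak g$ be a compact set of unaliased increments with $\rho=\max_{\mathcal W}\rho(W)<1$. Then the identity is locally exponentially stable, uniformly over sequences $W_n\in\mathcal W$. For every such sequence and every $g_0\in G$,*
$$\limsup_{n\to\infty}\|g_n-I\|^{1/n}\le\rho .$$

*Proof.* We have $p(g_n)=e^{\bar\xi_n}$ in $Q$, so the projection of (3) is (4) on $Q$. For $W\in\mathcal W$, the operator $\operatorname{ad}\bar W$ is skew-symmetric on the Lie algebra of $Q$. If $w$ is its operator norm, then $iw$ is an eigenvalue of $\operatorname{ad}W$. So $|1-a\phi(iw)|\le\rho$, and $w<\pi$ by Lemma 2. Theorem 1 gives
$$\|\bar\xi_n\|\le\rho^n\|\bar\xi_0\|. \tag{7}$$

By the same estimate and Lemma 1, the map $\Phi(X,W)=\operatorname{Log}F_W(X)$ is defined and lies in $\mathfrak g$ whenever $X\in\mathfrak g$, $\|\bar X\|<\pi$ and $W\in\mathcal W$. It is the restriction of an analytic matrix function. By (7), $\xi_{n+1}=\Phi(\xi_n,W_n)$ for all large $n$.

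Choose complements $\mathfrak n_j=\mathfrak m_j\oplus\mathfrak n_{j+1}$ for $j\ge0$. Give $\mathfrak m_j\cong\mathfrak n_j/\mathfrak n_{j+1}$ the Frobenius norm of the $j$th block superdiagonal. Fix $j\ge1$. Let $x_n$ be the $\mathfrak m_j$ component of $\xi_n$, and let $y_n$ be its component in $\mathfrak m_0\oplus\dots\oplus\mathfrak m_{j-1}$. By (2), for large $n$,
$$x_{n+1}=A_j(y_n,W_n)x_n+b_j(y_n,W_n).$$
Here $A_j$ and $b_j$ are smooth, $b_j(0,W)=0$, and $A_j(0,W)$ is the map induced by $I-a\phi(\operatorname{ad}W)$ on $\mathfrak n_j/\mathfrak n_{j+1}$.

On each block of $\mathcal N_j/\mathcal N_{j+1}$, the operator $\operatorname{ad}W$ acts as
$$Z\mapsto(c_i-c_{i+j})Z+S_iZ-ZS_{i+j}.$$
It is therefore normal. In finite dimensions, the restriction of a normal operator to an invariant subspace is normal. Hence $A_j(0,W)$ is normal, and its operator norm is at most $\rho$. Once $y_n$ is small, we have
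$$\|x_{n+1}\|\le(\rho+C\|y_n\|)\|x_n\|+C\|y_n\|.$$
Thus $\limsup\|y_n\|^{1/n}\le\rho$ implies $\limsup\|x_n\|^{1/n}\le\rho$. Induction on $j$, starting from (7), proves the global claim.

Finally, $D_X\Phi(0,W)$ is block triangular with respect to the $\mathfrak m_j$. Its diagonal blocks have norm at most $\rho$, and its other blocks are bounded on $\mathcal W$. Weight the norm of $\mathfrak m_j$ by $\varepsilon^j$ with $\varepsilon$ small. In the weighted norm, $\Phi(\cdot,W)$ contracts a fixed neighborhood of $0$, uniformly in $W$. ∎

### E. Proof of Divergence on Non-Amenable Groups

We first work in $GL(m,\mathbb C)$, $m\ge2$. Here $\log$ may be any right inverse of the exponential whose values have spectrum in $|\operatorname{Im}z|\le\pi$.

Let $H$ be diagonal with $H_{jj}=(m+1)/2-j$. Let $J$ be the permutation matrix that reverses the basis, so that $JHJ=-H$. The *$j$th corner minor* of a matrix is the determinant of its upper right $j\times j$ block. For $\Lambda=\operatorname{diag}(\lambda_j)$ with distinct entries, let $B(A,\Lambda)$ have zero diagonal and off-diagonal entries $A_{ij}/(\lambda_j-\lambda_i)$. If $M$ has nonzero leading principal minors, we write $M=L(M)D(M)U(M)$ for its factorization into unit lower triangular, diagonal and unit upper triangular matrices.

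**Definition 2.** A matrix $A$ is *reversing* if $Je^A$ is lower triangular and the $j$th corner minor of $B(A,H)$ is nonzero for $1\le j\le m/2$.

**Lemma 4.** *Outside the zero set of a nonzero entire function, every $W$ is similar to a reversing matrix.*

*Proof.* Suppose $Je^W=LDU$, and put $A=UWU^{-1}$. Then
$$Je^A=(JUJ)LD \tag{8}$$
is lower triangular. The corner minors of $B(A,H)$ are quotients of entire functions of $W$, whose denominators are products of leading principal minors of $Je^W$. At $W=i\pi J/2$ we have $Je^W=iI$ and $A=W$. Then $B(A,H)$ has nonzero antidiagonal entries in the relevant corners and no other nonzero entries. So none of these numerators or denominators vanishes identically, and we take their product. ∎

Fix a reversing matrix $A$. For $T$ near $I$, put
$$A_T=T^{-1}AT,\qquad \Pi(T)=T\,U(Je^{A_T})^{-1}.$$
The map $\Pi$ is smooth and fixes $I$. By (8), $\Pi\circ\Pi=\Pi$ near $I$.

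**Lemma 5.** *Let $a>0$. For every sufficiently small $\delta>0$ there are $C$ and $R_0$ with the following property. Suppose that $R\ge R_0$, $\|T-I\|\le\delta$, and $\Lambda$ is diagonal with $\|\Lambda-RH\|\le\delta R$ and $|\operatorname{Im}\lambda_j|\le\pi$. Then $\log F_A(T\Lambda T^{-1})=T^+\Lambda^+(T^+)^{-1}$, where $\Lambda^+$ is diagonal and*
$$\|T^+-\Pi(T)\|\le C/R,\qquad \|\Lambda^+-(\Lambda-aJ\Lambda J)\|\le C\ln R. \tag{9}$$

*Proof.* All constants below are uniform in $T$ and $\Lambda$.

*Step 1: diagonalize the input.* The matrix $\Lambda/R$ is close to $H$, which has simple spectrum. First order perturbation theory gives $a\Lambda+A_T=P\Lambda'P^{-1}$, with $\Lambda'$ diagonal and
$$\Lambda'=a\Lambda+O(1),\qquad P^{\pm1}=I\pm\frac1{aR}B(A_T,\Lambda/R)+O(R^{-2}).$$
For $j\le m/2$ the upper right $j\times j$ block misses the diagonal. For small $\delta$, the $j$th corner minors of $P$ and $P^{-1}$ therefore have modulus at least $cR^{-j}$. For $m/2<j<m$, Jacobi's identity says that the $j$th corner minor of $P$ is $\pm\det P$ times the $(m-j)$th corner minor of $P^{-1}$.

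Up to sign, the corner minors of $P$ are the leading principal minors of $PJ$. Consequently $PJ=L_0D_0U_0$, where $L_0$, $D_0^{\pm1}$ and $U_0$ are $O(R^m)$.

*Step 2: factor the next error.* Put $\Lambda^*=-J\Lambda'J$. The real parts of consecutive diagonal entries of both $\Lambda$ and $\Lambda^*$ decrease by at least $cR$. Hence
$$\tilde L=e^\Lambda L_0e^{-\Lambda},\qquad \tilde U=e^{-\Lambda^*}U_0e^{\Lambda^*}$$
are both $I+O(e^{-c'R})$. We now have
$$T^{-1}F_A(T\Lambda T^{-1})\,T=e^\Lambda(PJ)e^{\Lambda^*}JP^{-1}e^{A_T}=\tilde L(\Delta M)\tilde L^{-1},$$
where
$$\Delta=e^\Lambda D_0e^{\Lambda^*},\qquad M=\tilde UJP^{-1}e^{A_T}\tilde L=Je^{A_T}+O(1/R).$$
The matrix $\Delta$ is diagonal, and $\Delta_{j+1}/\Delta_j=O(e^{-c'R})$.

*Step 3: diagonalize $\Delta M$.* The equation $\Delta Mx=\mu\Delta_jx$ with $x_j=1$ is the system
$$(Mx)_i=\mu\frac{\Delta_j}{\Delta_i}x_i\ \ (i<j),\qquad (Mx)_j=\mu,\qquad \mu x_i=\frac{\Delta_i}{\Delta_j}(Mx)_i\ \ (i>j).$$
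Treat the ratios as small parameters. When they vanish, a solution is $x=U(M)^{-1}e_j$, $\mu=D(M)_j$. This solution is nondegenerate, because $\mu\ne0$ and the leading principal minor of order $j-1$ is nonzero. The implicit function theorem applies uniformly for $M$ near $Je^A$. So $\Delta M$ has eigenvalues $\Delta_j\big(D(M)_j+O(e^{-c'R})\big)$ and an eigenvector matrix $Y=U(M)^{-1}+O(e^{-c'R})$.

These eigenvalues are distinct, so any logarithm is diagonal in the same basis. Taking $T^+=T\tilde LY$ gives the first estimate in (9). The real part of $\Lambda^+$ is that of $\Lambda+\Lambda^*$ up to $O(\ln R)$, and all imaginary parts are bounded. This gives the second estimate. ∎

Below, $\asymp$ means that the ratio of the two sides stays between positive constants.

**Theorem 4.** *Let $k,h>0$ be arbitrary.*

*(a) Let $G=GL(m,\mathbb C)$, $m\ge2$, with $\log$ as above. For almost every constant velocity $V\in\mathfrak g$, and also for almost every $V\in\mathfrak u(m)$, there is a nonempty open set of initial errors for which*
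$$\|\xi_n\|\asymp(1+kh)^n. \tag{10}$$

*(b) Let $G$ be non-amenable, with any admissible logarithm. There is a nilpotent $V_0\in\mathfrak g$, independent of $k$ and $h$, with the following property. For every $\varepsilon>0$, the constant velocity $\varepsilon V_0$ admits an initial error for which (10) holds and the spectral radius of $g_n$ tends to infinity.*

*Proof.* (a) A nonzero entire function vanishes only on a null subset of $\mathfrak{gl}(m,\mathbb C)$, and only on a null subset of its real form $\mathfrak u(m)$. Both (4) and our class of logarithms are invariant under conjugation. By Lemma 4 we may thus assume that $hV=A$ is reversing.

Let $g_0=T_0e^{\Lambda_0}T_0^{-1}$, with $T_0$ close to $I$ and $\Lambda_0$ close to $RH$. These matrices fill a neighborhood of $e^{RH}$, since its spectrum is simple. Put $R_n=(1+a)^nR$. As long as Lemma 5 applies, write $\xi_n=T_n\Lambda_nT_n^{-1}$ and $\Lambda_n=R_nH+E_n$. From (9), $JHJ=-H$ and $\Pi\circ\Pi=\Pi$ we get
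$$\frac{\|E_{n+1}\|}{R_{n+1}}\le\frac{\|E_n\|}{R_n}+\frac{C\ln R_n}{R_n},$$
$$T_{n+1}=\Pi(T_n)+O(1/R_n),\qquad \Pi(T_{n+1})=\Pi(T_n)+O(1/R_n).$$
The sum $\sum_n(\ln R_n)/R_n$ tends to zero as $R\to\infty$. For large $R$, induction therefore shows that the hypotheses of Lemma 5 hold at every step. This gives (10).

(b) First take $m=2$ and
$$A=\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad A^2=0,\qquad Je^A=\begin{pmatrix}-1&0\\2&1\end{pmatrix}.$$
This matrix is reversing, with $B(A,H)_{12}=-1$. Start the orbit of part (a) at $e^{RH}$.

Suppose $T_n$ and $\Lambda_n$ are real and $\operatorname{tr}\Lambda_n=0$. Then every factor in the proof of Lemma 5 is real, and so is $T_{n+1}$. The dominant eigenvalue of $g_{n+1}$ has the sign of $(D_0)_1D(M)_1=P_{12}M_{11}$, and both $P_{12}$ and $M_{11}$ are negative. Since $\det g_{n+1}=1$, both eigenvalues are positive. So $\Lambda_{n+1}$ is real and traceless.

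We have obtained $\xi_n\in\mathfrak{sl}(2,\mathbb R)$ satisfying $e^{\xi_{n+1}}=F_A(\xi_n)$, with real eigenvalues whose moduli are $\asymp(1+a)^n$. As $A$ is nilpotent, it is conjugate in $SL(2,\mathbb R)$ to $h\varepsilon A$. Conjugating the orbit gives one with the same properties for the increment $h\varepsilon A$.

Now let $\iota:\mathfrak{sl}(2,\mathbb R)\to\mathfrak g$ be an embedding, and put $V_0=\iota(A)$. Being a finite dimensional representation, $\iota$ integrates to a homomorphism $SL(2,\mathbb R)\to G$. It sends nilpotent matrices to nilpotent matrices. The eigenvalues of $\iota(\xi_n)$ are the positive eigenvalue of $\xi_n$ multiplied by the integer weights of $\iota$, and the largest weight is positive. In particular they are real, so admissibility gives $\log e^{\iota(\xi_n)}=\iota(\xi_n)$. Hence $e^{\iota(\xi_n)}$ is an orbit of (3) in $G$ with the stated properties. ∎

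Together, Theorems 3 and 4 give the classification.

**Theorem 5.** *For a closed connected matrix group $G$, the following are equivalent.*

1. *$G$ is amenable.*
2. *For some admissible logarithm, and for all $k,h>0$, every constant unaliased increment $W$ with $\rho(W)<1$ gives $g_n\to I$ from every initial error.*
3. *For some admissible logarithm and some $k,h>0$, every sufficiently small constant velocity gives $g_n\to I$ from every initial error.*

*Proof.* Lemma 1 and Theorem 3 show that 1 implies 2. When $kh=1$ we have $\rho(0)=0$, so 2 implies 3 by continuity of $\rho$. Theorem 4(b) shows that 3 implies 1. ∎

### F. Discussion

The divergence has a simple mechanism. When $W=0$, the direction most expanded by $e^\xi$ is exactly the direction most contracted by $e^{-a\xi}$. A moving reference tilts the second direction by an angle of order $1/\|\xi\|$. The eigenvalue ratios are exponential in $\|\xi\|$, so this small tilt lets the two expanding parts multiply.

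The linearization gives no warning. In Theorem 4(b), $\operatorname{ad}W$ is nilpotent and $\rho(W)=|1-kh|$, which is zero when $kh=1$.

The obstruction comes from adding the feedback and feedforward terms. On $GL(m,\mathbb C)$ one can instead solve $e^{hu_n}=g_ne^{W_n}e^{-(1-a)\xi_n}$ for $u_n$, which gives $g_{n+1}=e^{(1-a)\xi_n}$ exactly.

Theorem 1 also bounds a Trotter error. At $a=1$ it states that
$$\operatorname{dist}(e^We^X,e^{W+X})\le|1-\phi(iw)|\,|X|$$
whenever $w=|[W,X]|/|X|\le\pi$. Since $|1-\phi(iw)|\le w/2$, this refines the usual bound $\frac12|[W,X]|$. The constant in (6) is attained in the limit $X\to0$ within a plane on which $\operatorname{ad}W$ has eigenvalues $\pm iw$.

## V. Examples

### A. Tracking in $SE(3)$

The limit $h_*$ depends on the angular speed of the reference and not on its linear speed. As $\Omega\to0$ it tends to $2/k$, the bound that appears in [1]. At $\Omega=k$ it is $\pi/(2k)$.

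For a given period with $\Omega h<\pi$, minimizing the quadratic in the proof of Lemma 2 gives the best gain and the best rate:
$$k=\frac\Omega2\cot\frac{\Omega h}2,\qquad \rho=\sin\frac{\Omega h}2 .$$

### B. Tracking in $SU(4)$

Here the angular speed of $V$ is the difference between the largest and smallest eigenvalues of the Hermitian matrix $iV$. If it is at most $\Omega$ and $h<h_*$, the geodesic error shrinks by at least the factor $\rho$ at every step, from every initial error.

### C. Tracking in $GL_0(4,\mathbb R)$

The real matrices of positive determinant form a non-amenable group. Choose any $k$ and $h$ with $kh<2$, and embed the orbit of Theorem 4(b) in the upper left $2\times2$ block. Small errors converge to zero, but this orbit diverges. All its matrices have positive eigenvalues, so the divergence occurs entirely within the domain of the principal logarithm.

## VI. Conclusion

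With a shortest branch and unaliased references, the linearization decides global convergence of the sampled logarithmic controller on every amenable matrix group. This gives the exact sampling limit for attitude and pose tracking. On a non-amenable group, no gain and no period give global tracking, even if the reference is required to move slowly.

Two questions remain. We found an open set of divergent errors on $GL(m,\mathbb C)$, but only particular divergent orbits on a general non-amenable group, and we do not know whether an open set always exists. It would also be useful to find the size of the region of attraction on these groups as $h\to0$.

## References

[1] V. Prabhu, A. Saxena and S. S. Sastry, "Exponentially stable first order control on matrix Lie groups," arXiv:2004.00239, 2020.

[2] F. Bullo and R. M. Murray, "Proportional derivative (PD) control on the Euclidean group," *European Control Conference*, 1995.

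[3] K. M. Lynch and F. C. Park, *Modern Robotics*. Cambridge University Press, 2017.

[4] D. Nešić, A. R. Teel and P. V. Kokotović, "Sufficient conditions for stabilization of sampled-data nonlinear systems via discrete-time approximations," *Systems & Control Letters*, vol. 38, 1999.

[5] D. Nešić, A. R. Teel and D. Carnevale, "Explicit computation of the sampling period in emulation of controllers for nonlinear sampled-data systems," *IEEE Transactions on Automatic Control*, vol. 54, 2009.

[6] D. Wu, B. Yi and I. R. Manchester, "Control contraction metrics on Lie groups," arXiv:2403.15264, 2024.

[7] P. J. McCarthy and C. Nielsen, "Local synchronization of sampled-data systems on Lie groups," arXiv:1702.08524, 2017.

[8] P. J. McCarthy and C. Nielsen, "Global stability of a class of difference equations on solvable Lie algebras," *Mathematics of Control, Signals, and Systems*, 2020; arXiv:1902.01489.

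[9] P. J. McCarthy, *Sampled-Data Control of Invariant Systems on Exponential Lie Groups*. Ph.D. thesis, University of Waterloo, 2019.

[10] A. Cima, A. Gasull and F. Mañosas, "The discrete Markus–Yamabe problem," *Nonlinear Analysis*, vol. 35, 1999.

[11] M. Ghirardelli, B. Owren and E. Celledoni, "Conditional stability of the Euler method on Riemannian manifolds," arXiv:2503.09434, 2025.

[12] A. M. Childs, Y. Su, M. C. Tran, N. Wiebe and S. Zhu, "Theory of Trotter error with commutator scaling," *Physical Review X*, vol. 11, 2021.

[13] Y. Benoist, "Propriétés asymptotiques des groupes linéaires," *Geometric and Functional Analysis*, vol. 7, 1997.

[14] A. W. Knapp, *Lie Groups Beyond an Introduction*, 2nd ed. Birkhäuser, 2002.

[15] J. Milnor, "Curvatures of left invariant metrics on Lie groups," *Advances in Mathematics*, vol. 21, 1976.

[16] N. J. Higham, *Functions of Matrices*. SIAM, 2008.

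[17] A. L. T. Paterson, *Amenability*. American Mathematical Society, 1988.
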